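# A randomized method to compute the weight set decomposition of a triobjective mixed-integer problem with linearly many weighted sum calls in polynomial space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the weight set decomposition of a rational mixed-integer linear problem with three objectives, each bounded from below, given an exact solver for the weighted sum scalarization. Let $v$ be the number of extreme supported nondominated images, and let $L$ be a known bound on their encoding length. The known methods that need only $\mathcal O(v)$ solver calls keep all $v$ images in memory, although $v$ can be exponential in the input size. We present a Las Vegas algorithm that lists the decomposition with $\mathcal O(v)$ calls in expectation and uses only $\mathcal O(L^4)$ bits besides the input and the solver. With probability at least $1-2^{-L}$, every delay between two images consists of polynomially many calls and operations in $L$. No general position assumption is made. The algorithm traverses a random trapezoidal map of the weight set without storing it, and it explores each trapezoid at an amortized constant number of calls per edge.

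**Keywords** Multiobjective optimization · Weight set decomposition · Weighted sum method · Output-sensitive complexity · Polynomial space

## 1 Introduction

The weighted sum scalarization makes single objective solvers available for multiobjective problems. The *weight set decomposition* describes how the outcome depends on the weights. It assigns to every extreme supported nondominated image the polytope of weights for which this image is optimal. For three objectives, these polytopes tile a triangle.

The number $v$ of such images can be exponential in the input size [20]. Two resources therefore matter. One is the number of solver calls, each of which may mean solving an integer program. The other is memory, since the output has to be written but need not be kept.

Halffmann, Dietz, Przybylski, and Ruzika [16, Theorem 4.7] compute the triobjective decomposition in time $\mathcal O(v^2\,T_{WS})$, where $T_{WS}$ is the time for one call. With a lexicographic solver, their delay is linear in the number of images found so far. In this article, we show for rational data and with randomization that a linear number of calls can be attained together with polynomial space and polynomial delay.

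### 1.1 Related work

For two objectives, the decomposition is computed by *Dichotomic Search* [2, 13] with $\mathcal O(v)$ calls. The subproblems are intervals of weights and can be solved independently, so little has to be remembered. For more objectives, Przybylski, Gandibleux, and Ehrgott [22] shrink supersets of the components, and Özpeynirci and Köksalan [21] generalize Dichotomic Search with the help of dummy images. Alves and Costa [1] and Halffmann et al. [16] enlarge subsets of the components. Nemesch et al. [20] survey these methods and their counterparts in parametric optimization.

The best known order for the number of calls is attained by outer approximation. This approach appears in the work of Dobkin, Edelsbrunner, and Yap [12] on probing polytopes, of Fernández-Baca and Srinivasan [15] on two-parameter problems, and of Bökler and Mutzel [7] on the dual Benson algorithm. One maintains the decomposition induced by the known images and calls the solver at one of its unconfirmed vertices. If the solver returns extreme images, every call finds a new image or confirms a vertex. Hence $\mathcal O(v)$ calls suffice for three objectives. The argument relies on remembering the images already found. Bökler and Mutzel also obtain incremental polynomial time; see [6] for the relevant complexity classes.

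The standard tool for saving memory is the reverse search of Avis and Fukuda [3]; see also de Berg et al. [5] for planar subdivisions. Jones and Maciejowski [17] apply it to explicitly given parametric linear programs. Emiris, Fisikopoulos, and Gärtner [14] apply it to polytopes given by an optimization oracle and a superset of their edge directions. In our setting, one can follow a single edge by bisection, which makes reverse search possible. However, every edge then costs a number of calls that grows with the encoding length.

### 1.2 Our contribution

Suppose that a bound $L$ on the encoding length of the extreme supported nondominated images is known. Our algorithm always returns the correct decomposition. It makes $\mathcal O(v)$ calls in expectation, with a constant that does not depend on $L$, and it never uses more than $\mathcal O(L^4)$ bits of its own. With high probability, all its delays are polynomial. To our knowledge, no earlier method combines a linear number of calls with polynomial space. The number of calls is optimal up to a constant factor on every instance if a solution has to be obtained from the solver for each image.

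We select a random subset of the unknown edges by hashing, and we apply reverse search to the trapezoidal map of this subset. Bisection is then needed only for a small fraction of the edges. The main difficulty is to find the far end of a trapezoid, since calls made beyond this end are wasted. The Sweep Theorem (Theorem 3.9) shows how to keep this waste proportional to the useful work.

Several ingredients are borrowed:

- Random trapezoidal maps are analysed by Clarkson and Shor [10], and under limited independence by Mulmuley [19].
- The accounting in our sweep is modelled on selection with soft heaps [9, 18].
- Replacing expensive evaluations by cheap comparisons with a random pivot is in the spirit of Chan [8].
- We use dummy images as in [21], Newton steps as in [11], and the alternating output technique of Uno [24].

Section 2 fixes the model. Section 3 develops the subroutines and proves the Sweep Theorem. Section 4 presents and analyses the algorithm and compares it with the literature. Section 5 lists open questions.

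## 2 Preliminaries

We consider the problem

$$\min\ Cx\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}:Ax\le b\},\tag{MOP}$$

where $A$, $b$, and $C$ are rational and $C$ has three rows. We assume that $X\ne\emptyset$ and that every objective is bounded from below on $X$. Let $Y:=\{Cx:x\in X\}$. The vertices of the polyhedron $\operatorname{conv}Y+\mathbb R^3_{\ge}$ are the *extreme supported nondominated images*. They form the set $Y_{ESN}$, and $v:=|Y_{ESN}|$. From now on, *image* means an element of $Y_{ESN}$.

The *weight set* is $\Lambda:=\{\lambda\in\mathbb R^3_{\ge}:\lambda_1+\lambda_2+\lambda_3=1\}$. The *component* $\Lambda(y)$ of an image $y$ consists of all $\lambda\in\Lambda$ with $\lambda^\top y=\min_{x\in X}\lambda^\top Cx$.

**Proposition 2.1** (Przybylski et al. [22]) *For every image $y$, we have $\Lambda(y)=\{\lambda\in\Lambda:\lambda^\top y\le\lambda^\top y'\text{ for all }y'\in Y_{ESN}\}$. The components are two-dimensional polytopes that cover $\Lambda$. A nonempty intersection of two components is a face of both.*

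Two images are *adjacent* if their components have a common edge.

**Definition 2.2** An algorithm *lists the weight set decomposition* if it writes the following items exactly once each, in any order:

1. every image, together with a solution that attains it;
2. the record $(\{y,y'\},\lambda)$, for every adjacent pair $y,y'$ and each of the two endpoints $\lambda$ of $\Lambda(y)\cap\Lambda(y')$.

The records containing $y$ give an inequality description of $\Lambda(y)$ within $\Lambda$. They also give all its extreme points other than corners of $\Lambda$.

We are given an integer $L\ge2$ such that every coordinate of every image is a fraction with numerator and denominator at most $2^L$ in absolute value. In particular, $v\le2^{\mathcal O(L)}$. The usual size bounds for mixed-integer sets provide such an $L$ that is polynomial in the input size; see [23, Chapters 16 and 17].

A *call* passes a positive weight vector $\lambda$ with $\mathcal O(L)$ bits to an exact solver for $\min_{x\in X}\lambda^\top Cx$. It receives an optimal $x$ and the vector $Cx$ in time at most $T_{WS}$. If $\lambda$ lies in the interior of $\Lambda(y)$, then necessarily $Cx=y$. Our space bounds exclude the input, the solver, and the write-only output. The algorithm may draw uniform random integers from ranges of size $2^{\mathcal O(L)}$, and all probabilities refer to these draws.

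Distinct rationals with $\mathcal O(L)$ bits differ by at least $2^{-\mathcal O(L)}$. Accordingly, a *sufficiently small* number is one of the form $2^{-cL}$, where the absolute constant $c$ is large compared with the constants chosen before it. For $a<b$, let $\operatorname{mid}(a,b)$ be a dyadic rational of least denominator in the middle half of $[a,b]$. It has $\mathcal O(L)$ bits whenever $b-a\ge2^{-\mathcal O(L)}$ and $|a|,|b|\le2^{\mathcal O(L)}$.

## 3 Foundations

We first remove the boundary of the weight set from consideration. Then we describe how to search along vertical lines and along edges. Finally, we introduce the random trapezoids and the sweep that explores one of them.

### 3.1 Padding the weight set

Let $H:=\{\lambda\in\mathbb R^3:\lambda_1+\lambda_2+\lambda_3=1\}$ and $M:=2^L$. Choose $\gamma$ sufficiently small, so that every positive coordinate of an extreme point of a component is at least $\gamma$. Set $\delta:=\gamma/4$ and $N:=3M/\delta$. We add three *dummies*
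$$d^i:=Ne_i-2M(1,1,1)^\top,\qquad i=1,2,3,$$
and put $V:=Y_{ESN}\cup\{d^1,d^2,d^3\}$. A member $y$ of $V$ is *optimal* at $\lambda\in H$ if it minimizes $\lambda^\top y$ over $V$. The set $K(y)\subseteq H$ on which $y$ is optimal is its *cell*.

**Lemma 3.1**

1. *If $\lambda\in H$ has a nonpositive coordinate, only dummies are optimal at $\lambda$. If all coordinates exceed $\delta$, only images are optimal.*
2. *Every cell is two-dimensional.*
3. *Two images $y,y'$ are adjacent if and only if $K(y)\cap K(y')$ is a segment of positive length. Let $u$ be an endpoint of this segment. If no dummy is optimal at $u$, then $u$ is the corresponding endpoint of $\Lambda(y)\cap\Lambda(y')$. Otherwise, that endpoint is obtained by prolonging the segment beyond $u$ to the boundary of $\Lambda$.*

**Proof** 1. Let $\mu:=-\min_i\lambda_i\ge0$. Then $\|\lambda\|_1\le1+4\mu$, so every image has value at least $-M(1+4\mu)$. The best dummy has the smaller value $-N\mu-2M$. If all coordinates exceed $\delta$, every dummy has value above $M$ and every image has value at most $M$.

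2. By the first statement, $K(y)\subseteq\Lambda(y)$ for every image $y$, and the two sets agree where all coordinates exceed $\delta$. The centroid of three affinely independent extreme points of $\Lambda(y)$ is interior to $\Lambda(y)$. Its coordinates are positive and hence at least $\gamma/3$. Thus $K(y)$ is two-dimensional. The dummy $d^i$ is optimal wherever $\lambda_i$ is negative and is the least coordinate.

3. A common edge of two components is not contained in the boundary of $\Lambda$. Its midpoint therefore has coordinates at least $\gamma/2$, which proves the equivalence. Let $u'$ be the endpoint of the common edge that corresponds to $u$. If $u'$ is interior to $\Lambda$, its coordinates exceed $\delta$. Then $u=u'$, and no dummy is optimal there. Otherwise $u\ne u'$ by the first statement, and the segment can end at $u$ only because a dummy becomes optimal. □

The cells form a polyhedral subdivision of $H$. The words *edge* and *vertex* now refer to this subdivision. Exactly two members are optimal in the relative interior of an edge, and we name the edge by them. Let $m$ be the number of edges. The adjacency graph of the cells is simple, planar, and connected, so
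$$v+2\le m\le3v+3.$$

Every vertex has degree at least three. The three dummies agree only at the barycentre of $\Lambda$, where they are not optimal. Hence some image is optimal at each vertex, and all vertices are interior to $\Lambda$. The only unbounded edges are the three rays between two dummies. Their directions are $3e_k-(1,1,1)^\top$ for $k=1,2,3$.

On $H$ we use the *abscissa* $t:=\varepsilon\lambda_2-\lambda_1$ and the *height* $h:=\lambda_2$. For sufficiently small $\varepsilon$, distinct vertices have distinct abscissae, and no *bisector* $\{\lambda\in H:\lambda^\top y=\lambda^\top y'\}$ of two members is vertical. All vertices satisfy $|t|<1$. Since the cells are convex, every vertex has an *incoming* edge on its left and an *outgoing* edge on its right.

Exactly one of the three rays points to the left, namely the one between $d^2$ and $d^3$. It contains $e_1$. Its endpoint $p_0$ is the leftmost vertex, and every other vertex can be reached from $p_0$ along edges traversed from left to right.

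Call a number *critical* if it is $\pm1$ or the abscissa of a point that is the only point of $H$ at which some three members have equal value. Abscissae of vertices are critical. Choose $\eta$ sufficiently small, so that the following properties hold.

- **(P1)** Distinct critical numbers differ by at least $\eta$.
- **(P2)** For each vertex $u$, the rectangle $B(u):=[t(u)-\eta^2,t(u)+\eta^2]\times[h(u)-\eta,h(u)+\eta]$ meets only edges incident to $u$. They leave it through the relative interiors of its vertical sides.
- **(P3)** Within the strip $|t|\le1$, all edges have $|h|<1/\eta$.

A *probe* at a point $u$ with $\mathcal O(L)$ bits returns the member that is optimal directly above $u$. To perform it, we move $u$ upwards by a sufficiently small amount. No bisector is crossed, and the new point lies on none. If the new point has a nonpositive coordinate, we return the best dummy. Otherwise, one call yields an image, which we compare with the dummies. The answer is also optimal at $u$, so a probe tells us whether a given member is optimal at $u$.

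We count probes from now on. Every stored image carries the weight vector at which it was returned, so one further call recovers a solution for it.

### 3.2 Line search

We need a variant of Dichotomic Search that can be interrupted cheaply.

**Proposition 3.2** (Scan) *Consider a vertical segment $\{t\}\times(a,b]$ that is given by $\mathcal O(L)$ bits and contains no vertex. The edges crossing it can be listed upwards or downwards in $\mathcal O(L^2)$ bits of space. The first $k$ edges take $\mathcal O(k+L)$ probes, and each further edge takes $\mathcal O(L)$ probes. A complete list of $k$ edges takes $\mathcal O(k+1)$ probes.*

**Proof** Let $\varphi(h)$ be the answer of the probe at $(t,h)$. If $\varphi(a)=\varphi(b)$, no edge crosses. Otherwise, these two members have equal value at a unique height $c\in(a,b]$, where we probe. If $\varphi(a)$ is optimal there, the edge between $\varphi(a)$ and $\varphi(b)$ is the only one that crosses. If not, both $(a,c]$ and $(c,b]$ contain a crossing. In this case we cut $(a,b]$ at $c$ and at $\operatorname{mid}(a,b)$, and we treat the pieces recursively in the desired order.

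An interval that is cut has at most three children, at least two of which contain crossings. A subtree with $k\ge1$ crossings therefore has at most $k-1$ such intervals. Lengths shrink by a factor of at least $3/4$ per level, and distinct crossings are at least $2^{-\mathcal O(L)}$ apart. So the depth is $\mathcal O(L)$. At any time, each interval cut so far belongs to a finished subtree or to the current recursion path. All the bounds follow. □

By (P2), scanning the two vertical sides of $B(u)$ lists the edges at a vertex $u$ with $\mathcal O(\deg u)$ probes. Two consecutive outgoing edges enclose a cell whose leftmost point is $u$. We call this the *left tip* of the cell. *Right tips* are defined by consecutive incoming edges. Every image has exactly one tip of each kind, and every vertex carries at least one tip.

### 3.3 Extending edges

We split the work of following edges to the right into small units.

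**Definition 3.3** A *task* is a triple $(u,y,y')$, where $y\ne y'$ are optimal at the point $u$, of one of the following two types.

1. In an *edge task*, $K(y)\cap K(y')$ is an edge that continues to the right of $u$. The *key* is the abscissa of its right endpoint.
2. In a *fan task*, $u$ is a vertex, and $K(y)$ and $K(y')$ are nonconsecutive among the cells that meet the right side of $B(u)$. The *key* is $t(u)$.

Edge tasks for the two rays that point to the right are discarded when they are created. Thus all keys are critical and less than $1$. The key of an edge task is not known in advance. For a given task, let $\ell(t)$ be the point with abscissa $t$ on the bisector of $y$ and $y'$.

**Proposition 3.4** *The key $\kappa$ of a task can be compared with a number $\theta$ of $\mathcal O(L)$ bits by $\mathcal O(1)$ probes. It can be computed exactly by $\mathcal O(L)$ probes.*

**Proof** Only edge tasks need an argument. We have $\kappa\ge\theta$ if and only if $\theta\le t(u)$ or $y$ is optimal at $\ell(\theta)$. Repeating this test with a sufficiently small increase of $\theta$ decides whether $\kappa>\theta$.

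Bisection finds some $\theta\in(\kappa,\kappa+\eta)$. The probe at $\ell(\theta)$ returns a member that is better than $y$ there, but not at $\ell(\kappa)$. It ties with $y$ on the bisector at a critical abscissa in $[\kappa,\theta)$. By (P1), this abscissa is $\kappa$. □

To *open* a vertex $u$, we probe the two right corners of $B(u)$ and create the task formed by $u$ and the two answers. One probe at $\ell(t(u)+\eta^2)$ determines the type of a task created at $u$. Indeed, if the two cells are consecutive, then $y$ is optimal at this point. Otherwise the point lies strictly between them, and the probe returns a member $y''$ whose cell lies between them.

We maintain a set $S\subseteq V$ and the set of opened vertices.

**Definition 3.5** A *step with threshold $\theta$* can be applied to a task $(u,y,y')$ with key $\kappa\le\theta$.

- A fan task is replaced by $(u,y,y'')$ and $(u,y'',y')$, with $y''$ as above. This is a *split* at $u$.
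- For an edge task, let $\pi$ be the largest $t\le\theta$ such that $y$ is at least as good as all members of $S$ at $\ell(t)$. Then $\pi\ge\kappa$. We probe $\ell(\pi)$.
  - If $y$ is optimal there, then $\pi=\kappa$. The task is removed, and the vertex $\ell(\pi)$ is opened unless it has been opened before. This is a *completion*.
  - Otherwise, the answer is not yet in $S$. It is added to $S$, and the task remains. This is a *cut*.

A step takes $\mathcal O(1)$ probes and increases the number of tasks by at most one. New tasks have keys at least $\kappa$. The number $\pi$ is either $\theta$ or critical, so encoding lengths do not grow. At a vertex with $d$ outgoing edges, the fan tasks are exhausted after exactly $d-1$ splits. By then, each outgoing edge has been created exactly once as an edge task.

### 3.4 Random trapezoids

Let $r$ be the power of two with $L^2\le r<2L^2$. Let $J:=c_1rL$ for a large constant $c_1$. We *select* each bounded edge with probability $1/r$ in such a way that any $J$ of these decisions are independent. The three rays are always selected.

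This needs no knowledge of the edges. We view the name of an edge as an element of a field of size $2^{\mathcal O(L)}$ and characteristic two. We evaluate a fixed random polynomial of degree less than $J$ at this element, and we select the edge if the first $\log_2r$ bits of the value vanish [25]. The polynomial occupies $\mathcal O(L^4)$ bits.

**Definition 3.6** A vertex is a *node* if it is an endpoint of a selected edge, or has more than $r$ incoming edges, or has more than $r$ outgoing edges. From each node we draw vertical *walls* upwards and downwards, up to the first selected edge or to infinity. The open regions to the right of $p_0$ into which selected edges and walls divide $H$ are the *trapezoids*. The number of edges that meet a trapezoid $\tau$ is denoted by $n_\tau$.

This is the usual trapezoidal map [4, Chapter 6], and we use its elementary properties. A trapezoid is convex. Its *top* and *bottom* lie on selected edges, which we call by the same names, and either may be absent. It has a unique *left node* on its left side. Unless it is unbounded to the right, it has a unique *right node* on its right side.

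A node with $j$ selected outgoing edges is the left node of $j+1$ trapezoids, its *right trapezoids*. These edges separate them from each other. The top of the topmost one is the first selected edge strictly above the node. *Left trapezoids* are defined symmetrically. Each vertex that is not a node lies in exactly one trapezoid.

**Proposition 3.7** *The expected number of trapezoids is $\mathcal O(m/r+1)$, and $\mathbb E\sum_\tau n_\tau=\mathcal O(m+r)$. Moreover,*
$$\Pr[\,n_\tau>J\text{ for some }\tau\,]\le2^{-L-1}m^{-3}.$$

**Proof** In expectation, at most $m/r+3$ edges are selected. At most $2m/r$ vertices are nodes because of their degree. The number of trapezoids is at most the number of nodes plus the number of selected edges. This proves the first bound.

The sum $\sum_\tau n_\tau$ is at most $m$ plus the number of crossings between walls and edges. Fix a vertex $u$ and a vertical direction. Let $Z$ be the number of edges crossed from $u$ in this direction before the first selected one. None of the edges in this direction is incident to $u$. Hence, both unconditionally and conditional on the selection of one given edge at $u$,
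$$\mathbb E Z\le\sum_{j=1}^{J-1}(1-1/r)^j+m(1-1/r)^{J-1}\le r+1.$$
So the walls at endpoints of selected bounded edges contribute at most $4(r+1)m/r$ crossings in expectation. The endpoints of the rays and the vertices that are nodes because of their degree form a fixed set of size at most $2m/r+3$. Each of them contributes at most $2(r+1)$. This proves the second bound.

A trapezoid is determined by its top, its bottom, and its two nodes, so there are at most $(m+1)^4$ candidates. A candidate that meets more than $J$ edges can occur only if $J$ fixed edges are all unselected. This has probability at most $e^{-J/r}=e^{-c_1L}$. Since $m\le2^{\mathcal O(L)}$, the last bound holds for large $c_1$. □

### 3.5 Sweeping a trapezoid

We are given the left node $p$ and the top of a trapezoid $\tau$. We want its bottom, its right node $q$, and the vertices in $\tau$. Put $t^*:=t(q)$, or $t^*:=1$ if there is no right node. The value $t^*$ is unknown to the algorithm.

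Algorithm 1 maintains a position $\xi$ to the left of which all work is finished, and an upper bound $\beta$ on $t^*$. A task is either *active* or *parked* at a *mark*. A mark is an object with an abscissa, and several marks may have the same abscissa. New tasks are active. We set $s:=16L$.

An opened vertex is *recognized* as soon as one of the following has happened at it:

- an edge task for a selected edge has been created, even if it was discarded;
- $r$ splits have been made;
- more than $r$ edge tasks have been completed.

Each vertex is opened at most once, so no edge becomes a task twice. Thus every recognized vertex is a node.

---

**Algorithm 1** Sweep

**Require:** The left node $p$ and the top of a trapezoid $\tau$.
**Ensure:** The bottom of $\tau$, its right node if it exists, and the vertices in $\tau$.

1. Scan the line $t=t(p)+\eta^2$ downwards from the top to the first selected edge, which is the bottom. Use the heights $\pm1/\eta$ in place of an absent top or bottom. For each of the $w$ edges passed, create an edge task starting on this line.
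2. Let $S$ consist of the members that define the top and the bottom. Let $\beta$ be the minimum of $1$ and the abscissae of their right endpoints. Set $\xi\leftarrow t(p)$ and create an empty mark at $1$.
3. **While** $\beta\ge\xi+\eta$, let $a$ be the number of active tasks and perform one round.
   - **Parking round,** if $a>s$.
     - Try the active tasks in random order. For each, compute its key $\kappa$ and compare it with all active keys. Stop when at least $a/4$ keys are at most $\kappa$ and at least $a/2$ keys are at least $\kappa$.
     - Choose $\lfloor a/8\rfloor$ active tasks with key at most $\kappa$, preferring keys below $\kappa$. Create a mark at $\kappa$, and park there all other active tasks with key at least $\kappa$.
     - Apply one step with threshold $\kappa$ to each chosen task.
   - **Batch round,** if $a\le s$.
     - Let $\theta$ be the abscissa of a leftmost mark. Apply steps with threshold $\theta$ to active tasks with key at most $\theta$, until $s$ steps are made or no such task is left.
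     - If fewer than $s$ steps were made, *release* this mark: set $\xi\leftarrow\theta$, activate its tasks, and delete it.
     - Otherwise the round is *full*. If $\theta-\xi\ge\eta$, create an empty mark at $\operatorname{mid}(\xi,\theta)$.
   - After the round, replace $\beta$ by the minimum of $\beta$ and the abscissae of all recognized vertices.
4. **Return** the bottom, the node with abscissa $\beta$ if $\beta<1$, and the opened vertices with abscissa less than $\beta$.

---

In a parking round, every task whose rank by key lies in $[a/4,\,a/2+1]$ is accepted. So at most four tasks are tried in expectation. At least $a/2$ tasks are parked, whether or not all chosen tasks have keys below $\kappa$.

The following invariant is immediate from the description.

> **(I)** The position $\xi$ never decreases. All marks and all keys of existing tasks are at least $\xi$. The key of a parked task is at least the abscissa of its mark.

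The mark at $1$ is present until $\xi=1$, at which point the loop ends.

**Proposition 3.8** *Between rounds, the following statements hold.*

1. *Every opened vertex with abscissa less than $t^*$ lies in $\tau$, and $\beta\ge t^*$.*
2. *Every vertex in $\tau$ with abscissa less than $\xi$ has been opened. If $\xi>t^*$, then $\beta=t^*$.*

*If Algorithm 1 terminates, its output is correct.*

**Proof** 1. We use induction on the abscissa. An opened vertex is the right endpoint of an edge that was an initial task or starts at an opened vertex further left. If the vertex lies left of $t^*$, this edge therefore meets $\tau$. It cannot meet the top or the bottom at an abscissa in $(t(p),t^*)$, so the vertex lies in $\tau$. As $\tau$ contains no node, no recognized vertex lies left of $t^*$. The top and the bottom extend at least to $t^*$. Hence $\beta\ge t^*$.

2. If $q$ does not exist, or is an endpoint of the top or the bottom, then $\beta=t^*$ from the start. Otherwise $q$ lies in the relative interior of the right side of $\tau$. Let $u$ be a vertex in $\tau$, or let $u=q$ in this last case, and suppose $t(u)<\xi$.

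Every incoming edge of $u$ meets $\tau$. So it was an initial task or starts at a vertex in $\tau$. By induction on the abscissa, it has been created as a task, and by (I) it has been completed. Thus $u$ has been opened. By (I) again, no fan task is left at $u$, so all its outgoing edges have been created.

For $u=q$, the incoming edges meet $\tau$ and are therefore unselected. Since $q$ is a node, one of the three recognition rules has applied. Hence $\beta=t^*$.

At termination we have $t^*\le\beta<\xi+\eta$, and both $t^*$ and $\beta$ are critical. If $\beta>t^*$, then (P1) gives $t^*<\xi$, contradicting the second statement. So $\beta=t^*$. By (P1), every vertex in $\tau$ lies left of $\xi$ and has been opened. □

Steps may take place far outside $\tau$. The next result shows that this costs only a constant factor and an additive $\mathcal O(r)$.

**Theorem 3.9** (Sweep Theorem) *Fix the selected edges. Algorithm 1 always terminates after $\mathcal O(n_\tau+r)$ steps and stores $\mathcal O(n_\tau+r)$ items of $\mathcal O(L)$ bits. It makes $\mathcal O(n_\tau+r)$ probes in expectation and $\mathcal O((n_\tau+r)^2)$ probes in the worst case.*

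**Proof** Consider a moment at which a round is about to begin, and let $\sigma$ be the number of steps made so far. We have $\beta\ge\xi+\eta$, and thus $\xi\le t^*$ by Proposition 3.8. Call an earlier step *settled* if its threshold is less than the current value of $\xi+\eta$. We count three kinds of steps.

**Claim 1:** *There are $\mathcal O(n_\tau+r)$ settled steps.*

A settled step has threshold less than $t^*+\eta$. By (P1), it acts on a task with key at most $t^*$. If this is an edge task, it starts left of $t^*$, and hence in $\tau$ by Proposition 3.8. There are at most $n_\tau$ such tasks, so there are at most $n_\tau$ settled completions.

The outgoing edges of vertices in $\tau$ meet $\tau$. So at most $n_\tau$ splits take place at these vertices. Any other settled split takes place at $q$. If there is one, then $t^*<\xi+\eta\le\beta$. Thus $q$ is not recognized, and fewer than $r$ splits have been made there.

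Now consider a settled cut of the task $(u,y,y')$ with $\pi<t^*$. We show that $\ell(\pi)\in\tau$. Along the segment from $u\in\tau$ to $\ell(\pi)$, the members $y$ and $y'$ are at least as good as all members of $S$. If the segment left $\tau$, it would meet the relative interior of the top or the bottom. A member of $S$ is optimal there, so $y$ and $y'$ would be optimal as well. The edge of the task would then be the top or the bottom, which is impossible because it meets $\tau$.

Hence the member added to $S$ has a cell that meets $\tau$. Such a cell contains $\tau$ or has an edge that meets $\tau$. There are at most $2n_\tau+1$ of these cells, and each member is added only once.

It remains to count settled cuts with $t^*\le\pi<t^*+\eta$. The member added in such a cut ties with $y$ on the bisector at a critical abscissa less than $\pi$. This abscissa is at most $t^*$ by (P1), and it bounds all later values of $\pi$ for this task. A second cut of this kind must have $\pi=t^*$, and afterwards $\pi<t^*$. So there are at most two such cuts per task, and at most $2n_\tau$ in total.

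**Claim 2:** *At most $(w+\sigma)/4$ steps of parking rounds are unsettled.*

If the steps of a parking round are unsettled, its mark lies right of $\xi$ and has not been released. This mark still holds the at least $a/2$ tasks parked in that round, which made at most $a/8$ steps. Different marks hold different tasks, and at most $w+\sigma$ tasks exist.

**Claim 3:** *There are $\mathcal O(r)$ unsettled steps of batch rounds.*

The steps of a round that ends with a release are settled. Consider the full rounds with unsettled steps, and let $\xi_i$ and $\theta_i$ be the values of $\xi$ and $\theta$ in the $i$th of them. Then $\theta_i\ge\xi+\eta\ge\xi_i+\eta$. So the round created a mark at $\mu_i=\operatorname{mid}(\xi_i,\theta_i)$, and the mark at $\theta_i$ is still present.

If the mark at $\mu_i$ is present in the next such round, then $[\xi_{i+1},\theta_{i+1}]\subseteq[\xi_i,\mu_i]$. If it has been released, then $[\xi_{i+1},\theta_{i+1}]\subseteq[\mu_i,\theta_i]$. In both cases
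$$\theta_{i+1}-\xi_{i+1}\le\tfrac34(\theta_i-\xi_i).$$
These lengths lie between $\eta$ and $2$. Hence there are $\mathcal O(L)$ such rounds, with $\mathcal O(sL)=\mathcal O(r)$ steps in total.

Since $w\le n_\tau$, the three claims give $\sigma\le\sigma/4+\mathcal O(n_\tau+r)$. Thus $\sigma=\mathcal O(n_\tau+r)$ before every round. One more round adds at most $s+(w+\sigma)/8$ steps.

We now count rounds and probes. Lines 1 and 2 take $\mathcal O(n_\tau+L)$ probes by Propositions 3.2 and 3.4.

- A parking round makes at least $a/16$ steps. It takes $\mathcal O(a+L)=\mathcal O(a)$ probes in expectation and $\mathcal O(a^2)$ in the worst case.
- A batch round takes $\mathcal O(s)$ probes, because each of the at most $3s$ tasks involved is compared with $\theta$ only once. A full round makes $s$ steps.
- A release deletes a mark. Every mark but the first was created by a round with at least $s/16$ steps, to which we charge the release.

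This proves termination and the bounds on the probes. Each step adds $\mathcal O(1)$ stored items, and the space for the scan is covered by the term $r$. □

To obtain a space bound that always holds, we add a fallback. By Theorem 3.9, there is a constant $c_2$ such that neither $w$ nor the number of steps exceeds $c_2J$ when $n_\tau\le J$. If one of these counts does exceed $c_2J$, we discard the state and treat $\tau$ as follows.

Starting with $u=p$, we scan the line $t=t(u)+\eta^2$ from the top to the bottom. For each edge found, including the top and the bottom, we compute its right endpoint, and we keep only the leftmost endpoint. If there is none, $\tau$ has no right node and we stop. Otherwise this endpoint is the next vertex in $\tau$ or is $q$, since that vertex has an incoming edge that crosses the scanned line. Listing its edges shows whether it is a node. If it is not, we pass it on for output and continue from it.

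The fallback takes $\mathcal O(m^2L)$ probes and $\mathcal O(L^2)$ bits. From now on, a *sweep* includes the fallback, and so it always fits into $\mathcal O(JL)=\mathcal O(L^4)$ bits. By reflection, we can also sweep a trapezoid to the left, given its right node and its top.

## 4 Algorithm

### 4.1 Presentation of the algorithm and correctness

For a node $p\ne p_0$, define its *parent* as the left node of its topmost left trapezoid. The parent lies left of $p$, so the nodes form a tree with root $p_0$. Algorithm 2 traverses this tree. It stores only the current node, the current trapezoid, and the parity of the current depth.

To *report* a vertex, we list its edges. For each edge between two images, we write the record given by Lemma 3.1(3).

The images themselves are written at randomly chosen moments, which will keep the delay small. A member $y$ has up to three *occasions*:

1. its left tip is met while a vertex is reported;
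2. its right tip is met while a vertex is reported;
3. the upper edge at its left tip is selected, and we begin to sweep to the right the trapezoid whose top is this edge and whose left node is the position of the tip.

Occasions of the third kind are easy to detect. Suppose the top of a right trapezoid of $p$ starts at $p$. Then it is the upper edge of a left tip unless it is the lowest outgoing edge of $p$. One probe at the lower right corner of $B(p)$ decides this.

A second random polynomial, independent of the first, provides $J$-wise independent uniform values $g(y)\in\{1,2,3,4\}$. An image $y$ is written at its second occasion if $g(y)=2$. It is written at its third occasion if $g(y)=3$ and this occasion exists. In all other cases it is written at its first occasion. The rule can be applied at each occasion without any memory of the others.

---

**Algorithm 2** Weight set decomposition by sampled sweeps

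**Require:** A weighted sum solver for (MOP) and the bound $L$.
**Ensure:** The weight set decomposition is listed.

1. Start with $S=\emptyset$ and the edge task $(e_1,d^2,d^3)$. Apply up to $r$ steps with threshold $1$. If no task is left, report all opened vertices, write each image at its left tip, and stop.
2. Draw the two random polynomials. Compute $p_0$ from the key of $(e_1,d^2,d^3)$, and set $p\leftarrow p_0$.
3. If $p$ has even depth, report $p$. Let $\tau$ be the topmost right trapezoid of $p$.
4. Sweep $\tau$ to the right, and report the vertices in $\tau$ from left to right. If $\tau$ has a right node $q$ and no top that ends at $q$, set $p\leftarrow q$ and go to line 3.
5. If the bottom of $\tau$ starts at $p$, replace $\tau$ by the right trapezoid of $p$ that has this edge as its top, and go to line 4.
6. If $p$ has odd depth, report $p$. If $p=p_0$, stop. Otherwise, let $\tau$ be the topmost left trapezoid of $p$. Sweep it to the left, replace $p$ by its left node, and go to line 5.

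---

In lines 3 and 6, the top of $\tau$ is found by scanning upwards from $(t(p),h(p)+\eta)$ to the first selected edge. All edges passed meet $\tau$, so this takes $\mathcal O(n_\tau+L)$ probes.

**Theorem 4.1** *For every outcome of the random choices, Algorithm 2 lists the weight set decomposition and uses $\mathcal O(L^4)$ bits. It sweeps each trapezoid at most twice.*

**Proof** If the algorithm stops in line 1, it has opened every vertex, because all vertices can be reached from $p_0$ from left to right.

Otherwise, lines 3 to 5 run through the right trapezoids of $p$ from top to bottom. The test in line 4 succeeds exactly if $\tau$ is the topmost left trapezoid of $q$, that is, if $\tau$ links $p$ to its child $q$. On leaving $q$, line 6 recovers $p$ and $\tau$. So the algorithm performs a depth-first traversal of the tree. Each trapezoid is swept once to the right and at most once to the left.

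A node is reported on entry or on exit, depending on its parity. Any other vertex is reported with the unique trapezoid that contains it. Thus every vertex is reported exactly once, and every occasion occurs exactly once. Lemma 3.1(3) and the rule for $g$ show that the output is the one required by Definition 2.2.

Line 1 stores $\mathcal O(r)$ items. Afterwards, the memory holds the two polynomials, one sweep, and a constant number of scans. □

### 4.2 Running time and delay

**Lemma 4.2** *Algorithm 2 makes $\mathcal O(v)$ probes in expectation.*

**Proof** If line 1 were run without a limit, it would make at most $m$ completions, $m$ splits, and $v+3$ cuts. So it takes $\mathcal O(v)$ probes. Moreover, the algorithm proceeds to line 2 only if $r=\mathcal O(v)$.

Reporting all vertices takes $\mathcal O(m)$ probes, and recovering the solutions takes $v$ calls. By Theorems 3.9 and 4.1 and Proposition 3.7, the expected number of probes in lines 2 to 6, apart from reports and fallbacks, is
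$$\mathcal O\Big(L+\mathbb E\sum_\tau(n_\tau+r)\Big)=\mathcal O\big(m+r+r(m/r+1)\big)=\mathcal O(v).$$
There are $\mathcal O(m)$ sweeps, so all fallbacks together take $\mathcal O(m^3L)$ probes. A fallback occurs with probability at most $2^{-L-1}m^{-3}$. Hence fallbacks contribute $\mathcal O(1)$ to the expectation. □

Each probe, step, or round counted above involves only arithmetic on $\mathcal O(L)$-bit numbers and operations on lists of length $\mathcal O(L^3)$. Outside the solver, each therefore takes time $L^{\mathcal O(1)}$.

**Lemma 4.3** *With probability at least $1-2^{-L}$, the time before the first image, between any two consecutive images, and after the last image is at most $L^{\mathcal O(1)}(T_{WS}+1)$.*

**Proof** Lines 1 and 2 stay within this bound. Fix a selection with $n_\tau\le J$ for all $\tau$. Then no fallback occurs, and every sweep stays within the bound by the worst-case part of Theorem 3.9.

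We first bound the time between consecutive occasions, counting those of dummies as well. Every report contains an occasion. Within a report, occasions are $\mathcal O(L)$ probes apart by Proposition 3.2.

A move along the tree comes with a report if it descends to a node of even depth or ascends from a node of odd depth. Every other move ends at a node of odd depth, so the next move comes with a report. Between two moves, the algorithm sweeps consecutive right trapezoids of one node, followed by at most one sweep to the left. Each of these right trapezoids, except possibly the topmost and the bottommost of that node, gives an occasion of the third kind. Thus only $\mathcal O(1)$ sweeps take place between consecutive occasions, before the first one, or after the last one.

The sequence of occasions is determined by the selection and does not depend on $g$. Any $3k+9$ consecutive occasions involve at least $k$ distinct images. Each of these images is written at a given one of its occasions with probability at least $1/4$. For $k\le J$, the probability that none is written within this stretch is therefore at most $(3/4)^k$.

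There are at most $3v+9\le2^{\mathcal O(L)}$ such stretches. For a suitable $k=\mathcal O(L)$, all of them contain the output of an image with probability at least $1-2^{-L-1}$. By Proposition 3.7, the assumption on the selection fails with probability at most $2^{-L-1}$. □

Combining Theorem 4.1 with Lemmas 4.2 and 4.3 gives the main result.

**Theorem 4.4** (Main theorem) *Consider a feasible rational mixed-integer linear problem with three objectives, each bounded from below. Let an exact weighted sum solver and a bound $L$ as in Section 2 be given. Algorithm 2 always lists the weight set decomposition, and the following statements hold on every instance.*

1. *The expected number of calls is $\mathcal O(v)$, and the expected running time is $\mathcal O\big(v\,(T_{WS}+L^{\mathcal O(1)})\big)$.*
2. *Besides the input, the solver, and the output, the algorithm always uses $\mathcal O(L^4)$ bits.*
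3. *With probability at least $1-2^{-L}$, all delays in the enumeration of $Y_{ESN}$ are at most $L^{\mathcal O(1)}(T_{WS}+1)$.*

**Corollary 4.5** *Let $\emptyset\ne X\subseteq\{0,1\}^n$, and let $C$ be integral with entries at most $U\ge2$ in absolute value. Then the decomposition can be listed with $\mathcal O(v)$ calls in expectation and $\mathcal O(\log^4(nU))$ bits besides the input, the solver, and the output.*

**Proof** Take $L=\lceil\log_2(nU)\rceil+1$. □

### 4.3 Comparison with the literature

The table compares the guarantees for three objectives. The index $i$ counts the images found so far.

| Method | Calls | Images kept in memory | Calls in the $i$th delay |
|---|---|---|---|
| Inner approximation [16] | $\mathcal O(v^2)$ | $v$ | $\mathcal O(i+1)$, lexicographic |
| Outer approximation [7, 12, 15] | $\mathcal O(v)$ | $v$ | polynomial in $i$ and the input size [7] |
| Algorithm 2 | $\mathcal O(v)$ in expectation | $\mathcal O(\min\{v,L^3\})$ | $L^{\mathcal O(1)}$ with high probability |

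A call returns one solution. An algorithm that obtains solutions only from the solver and writes one for each image therefore needs at least $v$ calls on every instance. In this sense, the order of the first bound in Theorem 4.4 cannot be improved, even with unlimited memory.

The improvement has a price. The earlier methods are deterministic, and their numbers of calls can be bounded without knowing $L$. The method of [16] also returns the components one after another, whereas our records appear in the order of the traversal. Finally, our constants are not optimized and we have not implemented the algorithm, so we make no claim about its practical speed.

## 5 Conclusion

For rational triobjective problems with a known size bound, a linear number of weighted sum calls does not require storing the decomposition. A randomized algorithm attains this number in expectation with memory polynomial in the encoding length of a single image, and its delays are polynomial with high probability.

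Three questions remain open here. The first is whether $\mathcal O(v)$ calls and polynomial space can be achieved deterministically. The second is whether the records can be grouped by component within the same bounds. The third is whether the sweep has an analogue for four or more objectives, with a number of calls that is linear in the number of faces of the decomposition.
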